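# HYBRID STEEPEST DESCENT IN AN ARBITRARY ORDER: CONVERGENCE FOR THREE MAPPINGS AND STALLING FOR FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid steepest descent method for a strongly monotone Lipschitzian variational inequality over the common fixed points of finitely many mappings. The mappings are applied in an arbitrary order, each infinitely often. For at most three averaged mappings, or four metric projections, we give step sizes that depend only on the past of the order and always yield strong convergence. In infinite dimensions both numbers are optimal. There are four firmly nonexpansive mappings, and five projections, with a unique common fixed point, for which the iterates from a suitable starting point stay in an arbitrarily small ball far from it, *whatever step sizes in $[0,1]$ are used*. In particular, no subsequence and no sequence of averages of an unrestricted product need approach a common fixed point, even weakly. The example with four mappings also shows that the growth exponent in Tseng's quasi-cyclic condition is optimal. For projections we prove that this exponent can be improved.

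**Keywords:** common fixed point; hybrid steepest descent; unrestricted product; quasi-cyclic order; variational inequality.

**2010 AMS Subject Classification:** 47H09, 47H10, 47J25.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $\mathrm{Fix}(T)$ is the set of fixed points of $T:H\to H$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. A mapping is *averaged* if it equals $(1-\delta)I+\delta S$ with $S$ nonexpansive and $0<\delta<1$. It is *firmly nonexpansive* if one can take $\delta=1/2$, or equivalently if
$$\langle Tx-Ty,(x-Tx)-(y-Ty)\rangle\ge0\quad\text{for all }x,y .$$
Metric projections are firmly nonexpansive.

Let $T_1,\dots,T_N$ be averaged, with $\Omega=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and fix $0<\rho<2\eta/\kappa^2$. There is exactly one $x^*\in\Omega$ with
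$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in\Omega. \tag{1.1}$$
Systems of variational inequalities with inverse-strongly monotone operators $B_1,B_2$ enter this framework through the mapping $P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$.

An *order* is a map $r:\mathbb N\to\{1,\dots,N\}$ that takes each value infinitely often. The hybrid steepest descent method in the order $r$ is
$$x_{n+1}=(I-\alpha_n\rho F)T_{r(n)}x_n,\qquad \alpha_n\in[0,1]. \tag{1.2}$$
For $\rho Fx=x-u$ this is Halpern's iteration. Strong convergence results are classical for the cyclic order [1, 2], and they extend to orders with bounded waiting times [3, 4].

Building on Bnouhachem, Ansari and Yao [5], Fong [6] proposed an implicit extragradient scheme designed to converge without compactness. When only the finite family of constraints is present, a special case of it is
$$\begin{cases}y_n=\tfrac12x_n+\tfrac12T_{N,n}\cdots T_{1,n}x_n,\qquad T_{i,n}=(1-\delta_n^i)I+\delta_n^iT_i,\\[2pt] x_{n+1}=\tfrac12x_n+(\tfrac12I-\alpha_n\rho F)y_n.\end{cases} \tag{1.3}$$
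The weights $\delta_n^i\in(0,1)$ are only required there to have bounded variation. Hence a constraint may be almost switched off for arbitrarily long periods. The step sizes must then be adapted to the weights; see [7] for sharp conditions of this kind in a related scheme. This raises a basic question: *without compactness, can the step sizes always be adapted to the order in which the constraints are activated?*

For $\alpha_n\equiv0$, (1.2) is an unrestricted product. Such products converge weakly for projections onto subspaces [8] and onto three convex sets [9]. The general case is discussed as an open problem in [10]. Norm convergence may fail [11, 12, 13], also for Cesàro means [14], but in those examples the iterates converge weakly to a point of $\Omega$.

We say that $r$ has *blocks of lengths* $m_1,m_2,\dots$ if $\mathbb N$ splits into consecutive intervals of these lengths, on each of which $r$ takes all $N$ values. Tseng [15] showed that a product of firmly nonexpansive mappings has a weak cluster point in $\Omega$ under the quasi-cyclic condition $\sum_k1/m_k=\infty$.

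Our aim is to answer the question above.

- For $N\le3$, and for $N\le4$ projections, an explicit rule for $\alpha_n$ gives strong convergence in every order (Theorem 3.1).
- In infinite dimensions, no rule works for four firmly nonexpansive mappings or for five projections, even if it may use all the data (Theorems 3.2 and 3.3). The same obstruction applies to (1.3) (Corollary 3.4).
- Suitable step sizes exist under Tseng's condition, which allows $m_k=O(k)$, whereas our example with four mappings has $m_k\le k^{1+o(1)}$. For $N\ge2$ projections, $m_k=O(k^{(N+1)/(N-1)})$ is still sufficient.

## 2. Preliminaries

We begin with four known facts. Put $\tau=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}\in(0,1]$.

**Lemma 2.1.** [2] *For $\lambda\in[0,1]$, the mapping $I-\lambda\rho F$ is $(1-\lambda\tau)$-Lipschitzian.*

**Lemma 2.2.** (cf. [16]) *Suppose $0\le a_{k+1}\le(1-t_k)a_k+t_kb_k$, where $t_k\in[0,1]$ and $\sum t_k=\infty$. Then $\limsup a_k\le\max\{0,\limsup b_k\}$.*

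**Lemma 2.3.** [17, Chapter 4] *Let $T$ be averaged. There is $c>0$ with $\|Tx-q\|^2\le\|x-q\|^2-c\|x-Tx\|^2$ for all $x\in H$ and $q\in\mathrm{Fix}(T)$. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.4.** [18] *Let $\emptyset\ne D\subset H$. A firmly nonexpansive $T:D\to H$ has a firmly nonexpansive extension to $H$ with range in $\overline{\mathrm{conv}}\,T(D)$.*

The next inequality is special to projections.

**Lemma 2.5.** *Let $C_1,\dots,C_N$ be nonempty closed convex sets. Let $z_0\in C_{i(0)}$ and $z_n=P_{C_{i(n)}}z_{n-1}$ for $1\le n\le m$. Put $L=\sum\|z_n-z_{n-1}\|$, $E=\sum\|z_n-z_{n-1}\|^2$ and $D=\mathrm{diam}\{z_0,\dots,z_m\}$. Then, with constants depending only on $N$,*
$$D^{N+1}\le c_NL^{N-1}E,\qquad D^2\le c_N'\,m^{(N-1)/(N+1)}E.$$

*Proof.* The second inequality follows from the first, since $L^2\le mE$. We prove the first by induction on $N$. For $N=1$ we have $D=0$. Let $N\ge2$. Passing to a subinterval, we may assume that $D=\|z_m-z_0\|>0$.

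Put $t_0=0$. Let $t_{j+1}$ be the first $n$ for which $i(t_j),\dots,i(n)$ include all indices, or $m$ if there is none. Let $D_j,L_j,E_j$ refer to the piece $[t_j,t_{j+1}]$. Without its last point, a piece involves at most $N-1$ sets. The $N$th power of the length of its last step is at most $L_j^{N-2}E_j$. Hence $D_j^N\le cL_j^{N-2}E_j$, and Hölder's inequality gives
$$\sum_jD_j^{N/(N-1)}\le(cL^{N-2}E)^{1/(N-1)}. \tag{2.1}$$

Let $\delta=D^2/(8L)\le D/8$. Suppose that piece $j$ involves all indices and $D_j\le\delta$. Then each $C_i$ contains a point $q_i$ within $\delta$ of $z=z_{t_j}$. The projection inequality yields
$$\|z_n-z\|^2-\|z_{n-1}-z\|^2\le2\langle z_n-z_{n-1},q_{i(n)}-z\rangle\le2\delta\|z_n-z_{n-1}\|.$$
Summing over $n>t_j$ gives $\|z_m-z\|\le D/2$. Taking the first such piece, we obtain $\sum_{D_j>\delta}D_j\ge D/2$. If there is no such piece, only the last piece can have $D_j\le\delta$, and the same bound holds. Thus the left side of (2.1) is at least $\delta^{1/(N-1)}D/2$, which proves the claim. □

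The counterexamples rest on the following three constructions. The *vector* of an oriented edge from $y$ to $y'$ is $y'-y$.

**Lemma 2.6.** *There is a bounded polygonal path with vertices $c_0=0,c_1,c_2,\dots$ in a separable Hilbert space $Y$, with edges coloured $1,2,3$, that has the following properties. Put $a=c_1$ and*
$$K_i=\{y\in Y:\langle d,y\rangle\ge0\text{ for every edge vector }d\text{ of colour }i\}.$$

(i) *The first four edges have colours $1,1,2,3$. Apart from the first two, consecutive edges have different colours.*

(ii) *Every edge of colour $i$ lies in $K_i$.*

(iii) *$0\neq a\in K_1\cap K_2$, and $\langle c_n,a\rangle\ge-\|a\|^2/2$ for all $n$.*

(iv) *There are indices $3<t_1<t_2<\cdots$ with $\log t_j=O(j^4)$ such that $z_j=c_{t_j}$ lies in $K_1\cap K_2$ and ends an edge of colour $2$. The vectors $a,z_1,z_2,\dots$ are pairwise orthogonal.*

*Proof.* We start from a curve that makes successive quarter turns. Its steps have negative inner products with some earlier points. We correct this by adding small triangles in extra dimensions.

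**Step 1.** We define the base curve. Let $e_1,e_2,\dots$ be orthonormal. For $q\ge1$ put
$$M_q=4q^2,\qquad\theta_q=\frac{\pi}{2M_q},\qquad s_q=M_1+\dots+M_q,$$
and put $s_0=0$, $s_{-1}=s_{-2}=-1$. Let $\varrho_1=1$ and $\varrho_{q+1}=\varrho_q(\cos\theta_q)^{-2M_q}$. This sequence is bounded, because $\sum M_q\theta_q^2<\infty$.

Define $b$ on $[-1,\infty)$, affine between consecutive integers, by $b(-1)=0$ and
$$b(s_{q-1}+m)=\varrho_q(\cos\theta_q)^{-2m}\big(\cos(m\theta_q)e_q+\sin(m\theta_q)e_{q+1}\big),\quad0\le m\le M_q.$$
For $l,q\ge0$, call $[l-1,l]$ *move* $l$ and $[s_{q-1},s_q]$ *stage* $q$. Put $D_l=b(l)-b(l-1)$.

There is $c>0$ such that, whenever move $l$ lies in stage $q$,
$$\langle D_l,b(t)\rangle\ge\begin{cases}c(l+1)^{-6},&\max\{0,l-1\}\le t\le s_{q+1}-1,\\0,&s_{q+1}-1\le t\le s_{q+1}.\end{cases} \tag{2.2}$$
Indeed, this is clear for $q=0$, where $D_0=e_1$. For $q\ge1$ and an integer $t=l-1+k\le s_q$ with $k\ge0$, the inner product is at least
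$$(\cos\theta_q)^{-2}\cos((k-1)\theta_q)-\cos(k\theta_q)\ge1-\cos\theta_q .$$
On stage $q+1$ it equals $\langle D_l,b(s_q)\rangle$ multiplied by $\langle b(t),e_{q+1}\rangle/\varrho_{q+1}$. This factor is nonnegative, and it is at least $\sin\theta_{q+1}$ for $t\le s_{q+1}-1$. Since $q\le l$, (2.2) follows.

**Step 2.** We define the vertices. Let $A$ be a large multiple of $3$, and put
$$h_l=A^{-4l}((l+1)!)^{-12},\qquad\xi_l=\Big(\frac{h_l}{A(l+1)^6}\Big)^{1/2},\qquad\sigma_l=\frac{Ah_l}{\xi_l}.$$
Then $\sigma_{l+1}\le\xi_l\le\sigma_l$ and $\sum_{n>l}\sigma_n^2\le2\xi_l^2$.

Divide move $l$ into intervals of length $h_l$. These intervals will correspond to the edges. Give the single interval of move $0$ colour $1$. In the other moves use the repeating pattern $1,2,3$ in odd stages and $1,3,2$ in even stages. For a division point $t>0$, let $m(t)$ be the colour missing from its two adjacent intervals. Put $m(0)=3$.

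For each $n\ge1$ add a new orthogonal plane $V_n$, containing unit vectors with $w_n^1+w_n^2+w_n^3=0$. Thus $\langle w_n^i,w_n^j\rangle=-1/2$ for $i\ne j$. Put $c(-1)=0$. For a division point $t\in(s_{q-1},s_q]$, let $c(t)$ be $b(t)$ plus the following component in each $V_n$:

- $-\sigma_nw_n^{m(t)}$, if $t<n-1$ and $n\le s_{q+1}$;
- $\xi_n$ times the sum of $w_n^i$ over the colours $i$ of the successive intervals between $n-1$ and $t$, if $n-1\le t\le n$;
- $0$ otherwise.

A component of the second kind has norm at most $\xi_n$ and vanishes at $t=n-1$ and $t=n$. The points $c(t)$, in their natural order, are $c_0,c_1,\dots$. They are bounded, and (i) holds.

Let $Y_q$ be spanned by $e_q$ and the planes $V_n$ with $s_{q-1}<n\le s_q$, and let $Y_0=\{0\}$. The vertices of stage $q$ lie in $Y_q\oplus Y_{q+1}$, and $c(s_q)\in Y_{q+1}$.

**Step 3.** We show that $c(t)\in K_i$ whenever $t\ge0$ and $i\ne m(t)$.

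Let $d$ be an edge vector of colour $i$ in move $l$ and stage $q$. It is the sum of $h_lD_l$, of $\xi_lw_l^i$ (absent if $l=0$), and of components of norm at most $2\sigma_n$ in the planes $V_n$ with $n>l$. These last components contribute at least $-4\xi_l^2$ to $\langle d,c(t)\rangle$. There are four cases.

*Case 1: $t\le s_{q-2}$ or $t\ge s_{q+1}$.* Here $c(t)\perp Y_q\oplus Y_{q+1}$, so $\langle d,c(t)\rangle=0$.

*Case 2: $s_{q-2}<t<l-1$.* The $V_l$-component of $c(t)$ is $-\sigma_lw_l^{m(t)}$. Hence, for large $A$,
$$\langle d,c(t)\rangle\ge-2h_l\sup\|b\|^2+\tfrac12Ah_l-4\xi_l^2\ge0 .$$

*Case 3: $l-1\le t\le s_{q+1}-1$.* By (2.2), for large $A$,
$$\langle d,c(t)\rangle\ge ch_l(l+1)^{-6}-5\xi_l^2\ge0 .$$

*Case 4: $s_{q+1}-1<t<s_{q+1}$.* The base curve contributes a nonnegative amount by (2.2). The only other contribution comes from $V_n$ with $n=s_{q+1}$. By the symmetry between colours $2$ and $3$, assume that stage $q+1$ has pattern $1,2,3$. We omit the subscript $n$ and positive factors.

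The component of $c(t)$ is $-w^3$, $0$ or $w^1$, according as $m(t)=1$, $2$ or $3$. Since stage $q$ has the opposite pattern, the component of $d$ is
$$w^3-w^2\ \ (i=1),\qquad w^1-w^3\ \ (i=2),\qquad w^2-w^1\ \ (i=3).$$
The exception is the first edge of stage $q$, which has colour $1$ and component $-w^2$ (or $-w^3$ if $q=0$). For $i\ne m(t)$, each of the resulting inner products is $0$, $1/2$ or $3/2$.

This proves the claim. It implies (ii), and also $a=c(0)\in K_1\cap K_2$.

**Step 4.** We check the remaining assertions. For large $A$, all edges but the first have length at most $1/2\le\|a\|/2$. Every vertex lies in $K_1$ or is joined by such an edge to a vertex in $K_1$. Since $a$ is an edge vector of colour $1$, (iii) follows.

Finally, take $z_j=c(s_{2j})\in Y_{2j+1}$. It ends an edge of colour $2$, and $m(s_{2j})=3$. Its index is $t_j=\sum_{l\le s_{2j}}1/h_l$, where $s_{2j}=O(j^3)$. As $a\in Y_1$, (iv) follows. □

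We now let two copies of this path take turns, so that one of them always stays away from the origin. An edge with vector $0$ is called *trivial*.

**Lemma 2.7.** *There are uniformly bounded closed polygons $\Pi_1,\Pi_2,\dots$ in $Y\oplus Y$, all starting and ending at one point $o$. Each uses all four colours $1,2,3,4$, and begins and ends with a trivial edge of colour $2$. The number $L_j$ of edges of $\Pi_j$ increases with $j$, and $\log L_j=O(j^4)$.*

*Let $\Pi$ be the path obtained by joining $\Pi_1,\Pi_2,\dots$ by trivial edges of colour $3$, called links. Edges at different positions in $\Pi$ count as different. Then:*

(i) *Consecutive edges have different colours.*

(ii) *If $d$ is the vector of an edge and $y$ lies on a different edge of the same colour, then $\langle d,y\rangle\ge0$.*

(iii) *Each edge from $y$ to $y+d$ satisfies $\langle d,y\rangle\ge0$ or $\langle d,y+d\rangle=0$.*

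(iv) *The closed convex hulls of the four colour classes have empty intersection.*

*Proof.* Note that $c_3\in K_2\cap K_3$, and put $o=(c_3,a)$. The first half of $\Pi_j$ consists of:

1. a trivial edge of colour $2$ at $(c_3,a)$;
2. the path of Lemma 2.6 from $c_3$ to $z_j$ in the first coordinate, with its colours;
3. an edge of colour $1$ from $(z_j,a)$ to $(z_j+a,a)$, followed by a trivial edge of colour $2$;
4. the two edges from $a=c_1$ to $c_3$ in the second coordinate, with their colours $1,2$;
5. a *return edge* of colour $4$ from $(z_j+a,c_3)$ to $(a,c_3)$.

The second half is obtained by exchanging the two coordinates and the colours $3$ and $4$. It ends at $o$, where we add a trivial edge of colour $2$. Property (i) and the assertions about $L_j$ are clear.

All edges of colour $i$ lie in the closed convex cone $Q_i$, where
$$Q_1=K_1\times K_1,\quad Q_2=K_2\times K_2,\quad Q_3=K_3\times Y,\quad Q_4=Y\times K_3 .$$
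Except for return edges, edge vectors of colour $i$ have nonnegative inner product with all of $Q_i$. This gives (ii) and (iii) for those edges.

Consider the return edge with vector $(-z_j,0)$. Its endpoint has first coordinate $a$. On every other edge of colour $4$, the first coordinate is $a$ or $a+tz_{j'}$ with $j'\neq j$. All these vectors are orthogonal to $z_j$, so (ii) and (iii) hold for this edge too. Return edges of colour $3$ are symmetric.

Suppose that $(y,y')$ lies in all four hulls. Then $y,y'\in K_1\cap K_2\cap K_3$. Hence $\langle y,c_n\rangle$ is nondecreasing in $n$. Since $z_j\rightharpoonup0$, we get $\langle y,a\rangle\le0$, and likewise $\langle y',a\rangle\le0$.

On the other hand, at every point of $\Pi$ one coordinate has inner product $\|a\|^2$ with $a$, and the other has inner product at least $-\|a\|^2/2$. Thus $\langle y+y',a\rangle\ge\|a\|^2/2$, a contradiction. □

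Finally we lift $\Pi$ to a sphere. List its vertices, with repetitions, as $v_0,v_1,\dots$, and fix $R>\sup\|v_n\|$. Take planes $Z_n$ orthogonal to one another and to $Y\oplus Y$. Choose any $f_n\in Z_n$ with $\|v_n\|^2+\|f_n\|^2=R^2$.

**Lemma 2.8.** *The edge $[v_{n-1},v_n]$ is the projection onto $Y\oplus Y$ of a smooth arc $\gamma$, parametrized by $[0,1]$, from $v_{n-1}+f_{n-1}$ to $v_n+f_n$. It satisfies $\|\gamma\|=R$, $\|\ddot\gamma\|\le3R$ and*
$$\langle\dot\gamma(s),\gamma(t)\rangle=-\langle\dot\gamma(t),\gamma(s)\rangle\ge0\qquad(s\le t). \tag{2.3}$$
*Arcs $\gamma,\tilde\gamma$ over different edges of the same colour satisfy*
$$\langle\dot\gamma(s),\tilde\gamma(t)\rangle\ge0\qquad\text{for all }s,t. \tag{2.4}$$

*Proof.* Write the edge as $[y,y+d]$, and suppose first that $\langle d,y\rangle\ge0$. Then $\|f_n\|\le\|f_{n-1}\|$. So $f_{n-1}=f'+f''$ with orthogonal $f',f''\in Z_{n-1}$ and $\|f''\|=\|f_n\|$.

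If $d\ne0$, put $e=d/\|d\|$ and write $y=y^\perp+\xi e$ with $y^\perp\perp e$ and $\xi\ge0$. With $\varrho=\xi+\|d\|$ we have $\|f'\|^2=\varrho^2-\xi^2>0$. Let $\psi(t)$ increase affinely from $\arcsin(\xi/\varrho)$ to $\pi/2$, and set
$$\gamma(t)=y^\perp+\varrho\Big(\sin\psi(t)\,e+\cos\psi(t)\frac{f'}{\|f'\|}\Big)+\cos\frac{\pi t}2\,f''+\sin\frac{\pi t}2\,f_n .$$
If $d=0$, replace the first two terms by $y$. In the remaining case of Lemma 2.7(iii), apply this construction to the reversed edge and then reverse time.

Each arc is an orthogonal sum of a constant and at most two uniform circular motions through angles at most $\pi/2$. This gives the norm bounds. It also shows that $\langle\gamma(s),\gamma(t)\rangle$ is a nonincreasing function of $|t-s|$, which gives (2.3).

Different edges of one colour are not consecutive, so their arcs use different planes $Z_n$. The projection of $\dot\gamma$ onto $Y\oplus Y$ is a nonnegative multiple of $d$. Hence (2.4) follows from Lemma 2.7(ii). □

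## 3. Main Results

We keep $F$, $\rho$ and $\tau$ as above, and write $u$ for the unique zero of $F$.

The main step-size rule uses *checkpoints*. Let $n_1$ be the first time by which all indices have occurred. Given $n_k$, let $\mu_k$ be the index that has waited longest at that time, that is, whose last occurrence in $[1,n_k]$ is earliest. Put
$$n_{k+1}=\min\{n>n_k:r(n)=\mu_k\},\qquad\alpha_{n_{k+1}}=\frac1k,\qquad\alpha_n=0\text{ otherwise}. \tag{3.1}$$

**Theorem 3.1.** *Let $T_1,\dots,T_N$ be averaged, let $\Omega\ne\emptyset$, and let $r$ be an order. Assume one of the following:*

(a) *$N\le3$;*

(b) *$N=4$ and the $T_i$ are metric projections;*

(c) *$r$ has blocks with $\sum_k1/m_k=\infty$;*

(d) *the $T_i$ are metric projections and $r$ has blocks with $\sum_km_k^{-(N-1)/(N+1)}=\infty$;*

(e) *$\dim H<\infty$.*

*In each case there are step sizes, independent of the $T_i$, of $F$ and of $x_1$, for which (1.2) converges strongly to the solution $x^*$ of (1.1). In cases* (a) *and* (b) *they are given by (3.1). If instead $\alpha_n\equiv0$, then a subsequence of $\{x_n\}$ converges weakly to a point of $\Omega$.*

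*Proof.* In cases (a) and (b), use the checkpoints $n_k$ and put $\lambda_k=1/k$. In the other cases, let $(n_k,n_{k+1}]$ be the blocks; every order has some decomposition into blocks.

In case (e) put $\lambda_k=1/k$. In cases (c) and (d), let $\omega_k=m_k$ and $\omega_k=m_k^{(N-1)/(N+1)}$ respectively, and put
$$\lambda_k=\omega_k^{-1}\Big/\sum_{l\le k}\omega_l^{-1}.$$
Then $\omega_k\lambda_k\to0$, and $\sum\lambda_k=\infty$ by the Abel–Dini theorem. In all cases $\alpha_{n_{k+1}}=\lambda_k$, and the other step sizes are $0$.

**Step 1.** We derive the basic estimates. Put $v=-\rho Fx^*$. Lemma 2.1 gives
$$\|x_{n+1}-x^*\|\le(1-\tau\alpha_n)\|x_n-x^*\|+\alpha_n\|v\|,$$
so $\|x_n-x^*\|\le B$ for some $B$. Set
$$y_k=x_{n_k+1},\qquad a_k=\|y_k-x^*\|^2,\qquad E_k=a_k-\|T_{r(n_{k+1})}x_{n_{k+1}}-x^*\|^2 .$$
By Lemma 2.3, for some $c>0$,
$$E_k\ge c\sum_{n_k<n\le n_{k+1}}\|x_n-T_{r(n)}x_n\|^2. \tag{3.2}$$
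Lemma 2.1 and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give
$$a_{k+1}\le(1-\tau\lambda_k)(a_k-E_k)+2\lambda_k\langle v,y_{k+1}-x^*\rangle. \tag{3.3}$$
Since $\|x_n-x^*\|^2\le a_k$ for $n_k<n\le n_{k+1}$, it suffices to prove $a_k\to0$.

Write $\mathcal R(y)=\max_i\|y-T_iy\|$. By weak compactness, Lemma 2.3 and (1.1), for every $\varepsilon>0$ there is $\delta>0$ such that
$$\|y-x^*\|\le B,\quad\mathcal R(y)\le\delta\quad\Longrightarrow\quad\langle v,y-x^*\rangle\le\varepsilon. \tag{3.4}$$

**Step 2.** We treat (c), (d) and (e). By (3.3) and Lemma 2.2, it is enough to show that
$$\limsup_k\big(2\langle v,y_{k+1}-x^*\rangle-E_k/(2\lambda_k)\big)\le0 .$$
Suppose that this expression exceeds a positive constant along a subsequence. Then $E_k=O(\lambda_k)$ along it.

In cases (c) and (d), the points visited in block $k$ before its descent step form a set of squared diameter $O(\omega_kE_k)\to0$. This follows from (3.2), together with the Cauchy–Schwarz inequality in case (c) and Lemma 2.5 in case (d). Every $T_i$ is applied in the block, so $\mathcal R(y_{k+1})\to0$. This contradicts (3.4).

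In case (e), assume also that $y_k\to q$. If $q\notin\Omega$, consider the first step in the block whose mapping does not fix $q$. Before that step the iterates stay within $\|y_k-q\|$ of $q$. Its length is therefore bounded away from $0$, contrary to (3.2). Hence $q\in\Omega$ and $y_{k+1}\to q$, which again contradicts (3.4).

The argument for (c) also covers $N=1$ with the rule (3.1). From now on assume (a) or (b), with $N\ge2$.

**Step 3.** We show that
$$\max_{i\ne\mu_k}\|y_k-T_iy_k\|=O\big(\sqrt{E_{k-2}+E_{k-1}}+1/k\big). \tag{3.5}$$
Call a maximal interval on which $r$ is constant a *run*. For $k\ge2$, all other indices occur between $n_k$ and the previous occurrence of $r(n_k)$. In particular, every checkpoint begins a run.

In case (a), the indices $r(n_k-1)$ and $r(n_k)$ include every $i\ne\mu_k$. Applying (3.2) to these two steps gives (3.5).

In case (b), the two runs preceding $n_k$ and the run beginning at $n_k$ have three different indices. These are exactly the indices other than $\mu_k$. The first of these runs begins no earlier than $n_{k-2}$.

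Follow the iteration from the output of the last projection of that run up to $y_k$. It visits all three sets and makes at most three descent steps. Since projections are idempotent, at most three projections along the way move the point: the first two of the middle run and the one at time $n_k$. Thus (3.2) again gives (3.5).

**Step 4.** Fix an integer $K\ge3$. Suppose that, along a subsequence of indices $k$,
$$E_{k+l}\to0\quad(0\le l<K),\qquad y_{k+l}\rightharpoonup q_l\quad(1\le l\le K).$$
We show that, for every $\delta>0$,
$$\#\{l:\mathcal R(q_l)>\delta\}\le2+4B^2/\delta^2. \tag{3.6}$$

We may assume that each $\mu_{k+l}=i_l$ is constant along the subsequence. By (3.5) and Lemma 2.3, $T_iq_l=q_l$ for $i\ne i_l$ and $2\le l\le K$.

Let $2\le l<K$ and $x=x_{n_{k+l+1}}$. The point $x$ is obtained from $y_{k+l}$ without a descent step and without using $T_{i_l}$. Therefore
$$\|x-q_l\|^2\le\|y_{k+l}-q_l\|^2,\qquad\|x-x^*\|^2\ge\|y_{k+l}-x^*\|^2-E_{k+l}.$$
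Subtraction gives $2\langle q_l-x^*,x-y_{k+l}\rangle\ge-E_{k+l}$. Since $x-y_{k+l+1}\to0$, we obtain $\langle q_l-x^*,q_{l+1}-q_l\rangle\ge0$. Hence
$$\|q_{l+1}-q_l\|^2\le\|q_{l+1}-x^*\|^2-\|q_l-x^*\|^2 .$$
Since $i_{l+1}\ne i_l$, the mapping $T_{i_l}$ fixes $q_{l+1}$. Thus $\mathcal R(q_l)\le2\|q_{l+1}-q_l\|$. It follows that $\sum_{l=2}^{K-1}\mathcal R(q_l)^2\le4B^2$, which proves (3.6).

**Step 5.** We show that $a_k\to0$. Given $\varepsilon>0$, take $\delta$ from (3.4), and choose $K\ge3$ with
$$2\|v\|B(2+4B^2/\delta^2)\le K\varepsilon .$$
Applying (3.3) $K$ times gives, for large $k$,
$$a_{k+K}\le\Big(1-\frac{\tau K}k\Big)a_k+\frac Kk\,b_k+O(k^{-2}),$$
where
$$b_k=\frac2K\sum_{l=1}^K\langle v,y_{k+l}-x^*\rangle-\frac k{2K}\sum_{l=0}^{K-1}E_{k+l}.$$
Every subsequence on which $b_k>0$ has a further subsequence as in Step 4. So (3.4) and (3.6) give $\limsup b_k\le3\varepsilon$. Lemma 2.2, applied to each residue class modulo $K$, yields $\limsup a_k\le3\varepsilon/\tau$. Hence $a_k\to0$.

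**Step 6.** Let $\alpha_n\equiv0$, and keep the times $n_k$. Now $\sum E_k<\infty$.

In cases (c) and (d) we have $\liminf\omega_kE_k=0$. The argument of Step 2 then gives a weak cluster point in $\Omega$, and it does so in case (e) as well.

In cases (a) and (b), Steps 3 and 4 remain valid and give weak cluster points $q$ with arbitrarily small $\mathcal R(q)$. The sequence is bounded and lies in a separable subspace, so its weak cluster points form a weakly sequentially compact set. By Lemma 2.3, one of them belongs to $\Omega$. □

**Theorem 3.2.** *Let $\dim H=\infty$. There is an order $r$ on four indices, with blocks of lengths $m_k\le k^{1+o(1)}$, that has the following property. For every $p\ne u$ and $\varepsilon>0$ there are firmly nonexpansive $T_1,\dots,T_4:H\to H$ with $\Omega=\{p\}$ such that, for every $x_1\in H$ and every sequence $\{\alpha_n\}\subset[0,1]$, the iterates (1.2) satisfy*
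$$\|x_n-u\|\le\varepsilon+\|x_1-u\|\prod_{k<n}(1-\tau\alpha_k)\qquad\forall n\ge1. \tag{3.7}$$

*Proof.* **Step 1.** We reduce the theorem to the construction of one bounded orbit. It suffices to find an order, a separable Hilbert space $H_0$ and a constant $M$ with this property: whenever $H_0\subset H$ and $0\ne p\perp H_0$, there are mappings with $\Omega=\{p\}$ and an orbit
$$w_{n+1}=T_{r(n)}w_n,\qquad\|w_n\|\le M .$$
It is essential that $M$ does not depend on $p$.

Indeed, given $\varepsilon'>0$, embed $H_0$ in $(p-u)^\perp$ and use $(M/\varepsilon')(p-u)$ as the common fixed point. After conjugation by $x\mapsto u+(\varepsilon'/M)x$, we have $\Omega=\{p\}$ and $\|w_n-u\|\le\varepsilon'$. Since $Fu=0$, Lemma 2.1 gives
$$\|x_{n+1}-w_{n+1}\|\le(1-\tau\alpha_n)\|x_n-w_n\|+\alpha_n\rho\kappa\varepsilon'. \tag{3.8}$$
Iterating proves (3.7), provided that $(2+\rho\kappa/\tau)\varepsilon'\le\varepsilon$.

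**Step 2.** We connect the lifted polygons so that each can be traversed repeatedly.

Let $\varphi\ge0$ be a smooth even function supported in $(-1/2,1/2)$ and nonincreasing on $[0,\infty)$. Normalize it by $\|\varphi\|_{L^2}^2=R^2-\|o\|^2$, and put $\varphi_t=\varphi(\cdot-t)$. The integer translates are orthogonal. Since $\varphi$ is a superposition of indicators of centred intervals, $\langle\varphi_s,\varphi_t\rangle$ is a nonincreasing function of $|t-s|$.

In Lemma 2.8, choose the vectors $f_n$ at the first and last vertices of $\Pi_j$ to be $\varphi_{2j}$ and $\varphi_{2j-1}$ respectively. Take $Y\oplus Y$ and the planes of all other vertices orthogonal to $L^2(\mathbb R)$. Let $H_0$ be a separable Hilbert space containing all these spaces.

Discard the arcs over the links. In their place add one curve of colour $3$, the *spine*
$$\gamma_0(t)=o+\varphi_t,\qquad t\ge0 .$$
It lies on the sphere of radius $R$, has bounded second derivative, and satisfies (2.3). The other arcs of colour $3$ are orthogonal to $L^2(\mathbb R)$, and the spine projects onto the link point $o$. So (2.4) remains true. The lift of $\Pi_j$ leads from $\gamma_0(2j)$ back to $\gamma_0(2j-1)$.

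**Step 3.** We define a route and the order. *Phase* $j$ follows the spine from $2j-2$ to $2j$ and then makes $2^{j^5}$ rounds. A round consists of the lift of $\Pi_j$, followed by the spine from $2j-1$ to $2j$. Thus the phase has
$$U_j=2+2^{j^5}(L_j+1)$$
pieces of parameter length $1$.

Divide each piece into steps of parameter length $\beta_j=2^{-j}/U_j$. Let $q_1,q_2,\dots$ be the successive division points of the whole route. Let $r(n)$ be the colour of the step from $q_n$ to $q_{n+1}$.

Take the rounds as blocks, attaching the first two pieces of each phase to its first round. If block $k$ lies in phase $j$, then
$$k\ge2^{(j-1)^5},\qquad m_k\le(L_j+3)/\beta_j=2^{j^5+O(j^4)} .$$
Hence $m_k\le k^{1+o(1)}$.

**Step 4.** We define the mappings. Assign the speed $\beta=\beta_j$ to the arcs over $\Pi_j$ and to the part $(2j-2,2j]$ of the spine. Set $T_ip=p$, and on every curve $\gamma$ of colour $i$ set
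$$T_i\big(\gamma(t)-\beta\dot\gamma(t)\big)=\gamma(t)\qquad(t>0). \tag{3.9}$$
Since $\langle\dot\gamma,\gamma\rangle=0$, firm nonexpansiveness for two assignments in (3.9) amounts to
$$\beta\langle\dot\gamma(s),\tilde\gamma(t)\rangle+\tilde\beta\langle\dot{\tilde\gamma}(t),\gamma(s)\rangle\ge0 .$$
For different curves this follows from (2.4). On a single curve it follows from (2.3), because the speed is nonincreasing along that curve. For a pair involving $p$, it follows from $\langle\dot\gamma,\gamma-p\rangle=0$. The same inequalities show that $T_i$ is well defined.

Let $X_i$ be the closed convex hull of the curves of colour $i$. By Lemma 2.4, $T_i$ extends to a firmly nonexpansive mapping of $H$ into the closed convex set
$$C_i=\{tp+(1-t)x:\ 0\le t\le1,\ x\in X_i\}.$$
Because $0\ne p\perp H_0$, a point of $C_i$ determines $t$, and it determines $x$ if $t<1$. By Lemma 2.7(iv), $\bigcap_iX_i=\emptyset$. Hence
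$$C_1\cap C_2\cap C_3\cap C_4=\{p\}, \tag{3.10}$$
and therefore $\Omega=\{p\}$.

**Step 5.** We bound the orbit. By Taylor's formula and (3.9), each step of phase $j$ satisfies
$$\|T_{r(n)}q_n-q_{n+1}\|\le M_0\beta_j^2,$$
with $M_0$ independent of $p$. The sum of all these errors is at most $M_0\sum_jU_j\beta_j=M_0$. By nonexpansiveness, the orbit starting at $w_1=q_1$ satisfies $\|w_n-q_n\|\le M_0$. So $M=R+M_0$ meets the requirement of Step 1. □

**Theorem 3.3.** *Let $\dim H=\infty$, $p\ne u$ and $\varepsilon>0$. There are five closed convex sets with intersection $\{p\}$, and an order on their metric projections, such that the iterates (1.2) satisfy (3.7) for every $x_1\in H$ and every $\{\alpha_n\}\subset[0,1]$.*

*Proof.* We use the reduction in Step 1 of the preceding proof, now allowing the order to depend on $p$. We may assume that $H=H_1\oplus\mathbb R$, where $H_1$ contains $H_0$ and $p$, and $0\neq p\perp H_0$. This time we use the lift of the whole path $\Pi$, with its links and without a spine. Define $C_1,\dots,C_4\subset H_1$ as before. Then (3.10) holds.

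**Step 1.** We follow the lifted path by projections onto four decreasing families of sets.

Divide the $j$th arc into $2^j$ parts of equal parameter length. Let the $k$th part of the whole path lead from $q_{k-1}$ to $q_k$ and have colour $i(k)$. Let $g_k$ be its parameter length times its velocity at $q_k$. Then $\langle g_k,q_k\rangle=0$ and
$$\sum_k\|q_{k-1}-(q_k-g_k)\|\le2R .$$
Define the closed convex sets
$$D_k=\{x\in C_{i(k)}:\langle g_l,x\rangle\ge0\text{ for all }l\le k\text{ with }i(l)=i(k)\}.$$
They all contain $p$. By (2.3) and (2.4), $q_k\in D_k$, and $q_{k-1}\in D_l$ whenever $l<k$ and $i(l)=i(k)$.

It follows that $P_{D_k}(q_k-g_k)=q_k$. Hence the points $q_k'=P_{D_k}q_{k-1}$ satisfy $\sum_k\|q_k'-q_k\|\le2R$. Moreover, the segment $[q_{k-1},q_k']$ lies in every earlier $D_l$ of colour $i(k)$.

**Step 2.** We replace each family by one set. For summable positive numbers $\delta_k$, to be chosen, let $G_i$ be the epigraph of the continuous convex function
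$$x\mapsto\sum_{k:\,i(k)=i}\delta_k\,\mathrm{dist}(x,D_k)\qquad(x\in H_1,\ 1\le i\le4).$$
Let $G_5=H_1$. By (3.10), $\bigcap_{i=1}^5G_i=\{p\}$.

Fix $k$, put $i=i(k)$, and let $G^k\supset G_i$ be the epigraph of the sum truncated at $k$. For $x\in[q_{k-1},q_k']$, the projection of $(x,0)$ onto the epigraph of the single term $\delta_k\,\mathrm{dist}(\cdot,D_k)$ has first coordinate
$$q_k'+\frac{x-q_k'}{1+\delta_k^2}.$$
To see this, minimize $(\mathrm{dist}(x,D_k)-s)^2+\delta_k^2s^2$ over $s\ge0$.

The earlier terms vanish on the segment, so this projection is also the projection onto $G^k$. Thus there is $N_k\ge1$ with
$$\|(P_{G_5}P_{G^k})^{N_k}q_{k-1}-q_k'\|\le2^{-k}.$$
All $2N_k$ iterates involved lie within $\|q_{k-1}-q_k'\|$ of $q_k'$, since $q_k'\in G_5\cap G^k$.

For each fixed $z\in H$,
$$\|P_{G_i}z-P_{G^k}z\|^2\le\mathrm{dist}(z,G_i)^2-\mathrm{dist}(z,G^k)^2 .$$
The right side tends to $0$ with $\sum_{l>k}\delta_l$, because $\mathrm{dist}(x,D_l)\le\|x-p\|$. So if this tail is small enough, replacing $G^k$ by $G_i$ changes each of the $2N_k$ iterates by at most $2^{-k}$. The required bound on the tail depends only on choices already made. Hence all the $\delta_k$ and $N_k$ can be chosen inductively.

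**Step 3.** We bound the orbit. Start at $q_0$ and apply $(P_{G_5}P_{G_{i(k)}})^{N_k}$ for $k=1,2,\dots$. All five projections occur infinitely often. By nonexpansiveness, after the $k$th group the orbit is within $2R+2$ of $q_k$. By Step 2, the intermediate iterates are also bounded by a constant depending only on $R$. This is what the reduction requires. □

**Remark 3.1.** Take $\varepsilon<\|p-u\|$ in Theorem 3.2 or 3.3. If $x_1=u$, the whole sequence stays in the closed ball of radius $\varepsilon$ about $u$, which misses $\Omega$. If $\sum\alpha_n=\infty$, the sequence approaches that ball from every starting point. All weak cluster points lie in the ball, and for $x_1=u$ so do all convex combinations of the iterates.

With $\alpha_n\equiv0$, these products do not converge weakly, since by Lemma 2.3 a weak limit would belong to $\Omega$. In contrast with [11, 12, 13, 14], no subsequence or averaging procedure recovers a common fixed point.

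Theorem 3.1 shows that four mappings and five projections are the least numbers for which such stalling can occur. We do not determine the threshold for block lengths within the factor $k^{o(1)}$, or the best exponent in case (d).

**Remark 3.2.** Several ingredients have precedents.

- Cases (c) and (e) of Theorem 3.1 adapt known arguments. For $\alpha_n\equiv0$ they go back to [15].
- Comparing the norms of successive weak cluster points is in the spirit of [9, 10].
- Prescribing a mapping along a trajectory and then extending it is the method of [11, 14].
- Successive turns through an orthonormal sequence appear in [12, 13].
- Alternating with a hyperplane follows [12, 19], and imitating a chain of sets on separated time scales follows [13].

We finish by returning to the scheme (1.3).

**Corollary 3.4.** *Let $\dim H=\infty$, $p\ne u$ and $\varepsilon>0$. There are firmly nonexpansive $T_1,\dots,T_4$ with $\Omega=\{p\}$, and weights $\delta_n^i\in(0,1/2]$ with*
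$$\sum_n|\delta_{n+1}^i-\delta_n^i|<\infty,\qquad\sum_n\delta_n^i=\infty\qquad(1\le i\le4),$$
*such that the iterates (1.3) satisfy (3.7) for every $x_1$ and every $\{\alpha_n\}\subset[0,1/2]$.*

*Proof.* Use the route and the mappings from the proof of Theorem 3.2, before rescaling. All implied constants below are independent of $p$.

Let the $s$th piece $\gamma$ of the route, parametrized by $[0,1]$, have colour $i$ and speed $\beta$. By (3.9),
$$T_i\gamma(t)=\begin{cases}\gamma(t)+\beta\dot\gamma(t)+O(\beta^2),&t\le1-\beta,\\ \gamma(t)+O(\beta),&t>1-\beta.\end{cases}$$
Put $\omega=2^{-s-2}$ and traverse this piece in $1/(\omega\beta)$ equal steps. The mapping $(1-\omega)I+\omega T_i$ performs each step with error $O(\omega\beta^2)$, apart from at most $1/\omega$ steps with error $O(\omega\beta)$. The total error on the piece is therefore $O(\beta)$.

During these steps put $\delta_n^i=4\omega$, and $\delta_n^{i'}=2^{-n}$ for $i'\ne i$. These weights have bounded variation. Each piece of colour $i$ contributes $4/\beta$ to $\sum_n\delta_n^i$, so this series diverges. The inactive mappings add an error $O(2^{-n})$ at step $n$.

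Hence the orbit
$$w_{n+1}=\tfrac34w_n+\tfrac14T_{4,n}\cdots T_{1,n}w_n,\qquad w_1=\gamma_0(0),$$
is bounded independently of $p$. After rescaling, $\|w_n-u\|\le\varepsilon'$.

This orbit is (1.3) with $\alpha_n\equiv0$. Its intermediate points $2w_{n+1}-w_n$ lie within $3\varepsilon'$ of $u$. Lemma 2.1 with $\lambda=2\alpha_n$ now gives (3.8) with $3\varepsilon'$ in place of $\varepsilon'$. For small $\varepsilon'$, (3.7) follows. □

Consequently, [6, Theorem 3.1] needs a further hypothesis on the weights. For four mappings it is not enough to require $\sum_n\delta_n^i=\infty$, even if the step sizes may then be chosen with full knowledge of the problem.

## Conflict of Interests

None.
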